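\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{remark}{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\TX}{\mathsf{TX}}
\newcommand{\Sell}{\mathtt{Sell}}
\newcommand{\GSR}{\mathtt{GSR}}
\newcommand{\CSR}{\mathtt{CSR}}
\newcommand{\AP}{\mathtt{AP}}
\newcommand{\MEV}{\mathtt{MEV}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{MEV without a Price Oracle:\\ The Closing-Price Sequencing Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
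\maketitle

\begin{abstract}
A verifiable sequencing rule limits Maximal Extractable Value (MEV) by restricting the order of the swaps in a block. The greedy rule of Ferreira and Parkes compares each swap with the price at which the block opens. Li et al.\ showed that, without trading fees, a miner can then maximize its profit while every user does as well as by trading alone. Their result assumes that the opening price is the true market price. If the market has moved since the last block, the miner can trade against users at the stale price.

We introduce a rule that compares each swap with the price at which the block \emph{closes}, and needs no oracle. The closing price depends on the order, so it is not clear that such a rule can be obeyed. We prove that any set of market orders on a strictly convex two-token pool, with any fee, can be ordered in polynomial time so that each starts at a price at least as good as the closing price, up to a slack that does not depend on the other orders.

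We then prove two tight results for small trades in a fee-free constant product pool. First, among deterministic rules that protect vanishingly small trades at every market price, our rule asymptotically minimizes MEV on \emph{every} one-directional instance, and is within a factor $2+o(1)$ on every instance. Second, if the miner cannot censor and the other users' directions are random, each user's expected loss at the true price is at most $3+o(1)$ times her own price impact. No deterministic rule achieves a factor below $3$, even with one user.
\end{abstract}

\section{Introduction}

Most decentralized exchanges are constant function market makers (CFMMs). A CFMM executes swaps one at a time, and each swap moves the price for the next. The miner who builds a block can insert, drop and reorder swaps, and so can profit at the users' expense. This profit is called Maximal Extractable Value (MEV)~\cite{daian}.

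Ferreira and Parkes~\cite{FP} proposed to bind the miner to a \emph{verifiable sequencing rule}. Their greedy rule always steers the pool toward its opening price for as long as the remaining swaps allow. Li et al.~\cite{Li} studied this rule for a miner who values tokens at external market prices. They found that, without fees, the miner has an optimal strategy that serves every user exactly as if she were alone in the block. In this sense MEV makes everyone happy.

That theorem assumes that the pool opens at the external price, and its authors leave the other case open. But the other case is the usual one. External prices move between blocks while the pool stands still, which is the source of the arbitrage losses studied in~\cite{LVR}. The greedy rule then protects the wrong price. If the opening price is off by $0.1\%$, a user who trades a millionth of the reserves can lose about a thousand times her own price impact (Section~\ref{sec:cp}). The miner knows the true price and the rule does not. We ask what the best sequencing rule is under this asymmetry, and how happy it can make the users.

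\subsection{Our Contributions}

We use the model of~\cite{Li}, with an arbitrary opening price: one two-token pool, market orders, and a miner who controls one block and may insert any number of transactions.

Our \emph{closing-price sequencing rule} ($\CSR$) requires every swap to start at a price at least as good as the block's closing price, up to a slack determined by its size. The miner chooses the closing price. However, closing away from the true price means giving up arbitrage profit, so the miner's own interest keeps the benchmark close to the truth.

The main difficulty is that the benchmark depends on the order, which depends on the benchmark. Without slack, two swaps can already be impossible to order. Theorem~\ref{thm:exist} shows that $\CSR$ can always be obeyed, and in polynomial time, for every curve satisfying our two axioms and every fee. For a constant product pool the slack is quadratic in the swap's own size, which is the best possible order. The guarantee covers every swap in the block. By contrast, the guarantee of the greedy rule exempts a final run of swaps in one direction.

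We next find the miner's optimal profit under $\CSR$, exactly without fees and as an upper bound with fees (Theorem~\ref{thm:profit}). Beyond ordinary arbitrage, it depends on the opening price only through the slack. Call a rule \emph{robust} if, whatever the true price, the miner can extract only a vanishing fraction of a vanishingly small trade. Without fees, every robust deterministic rule concedes at least the slack-free value of $\CSR$, at every price and on every one-directional set of swaps (Theorem~\ref{thm:lower}). For small trades in a constant product pool, $\CSR$ is therefore asymptotically optimal among these rules on each such instance, and within a factor $2+o(1)$ on all instances (Corollary~\ref{cor:opt}). This answers, for MEV and within the class of robust rules, the question of Ferreira and Parkes about which sequencing rules are optimal.

Finally, we determine how much of the users' happiness survives, again for small trades in a fee-free constant product pool. Suppose that the miner cannot censor, which is the aim of inclusion lists~\cite{focil}. If the other users' directions are random, each user's expected loss under $\CSR$ is at most $3+o(1)$ times her loss from trading alone at the \emph{true} price (Theorem~\ref{thm:three}). No deterministic rule achieves a smaller factor, even with one user and an opening price that is arbitrarily close to correct (Theorem~\ref{thm:threelower}). So the factor $1$ of~\cite{Li} becomes exactly $3$ when the rule does not know the price. If the miner can censor, every robust rule loses a factor linear in the number of users.

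\subsection{Related Work}

\subsubsection{Sequencing Rules}
The closest works are~\cite{FP} and~\cite{Li}. We use the greedy procedure of the former as a subroutine, and the utility model and potential function of the latter. The CLVR rule~\cite{CLVR} reduces volatility within a block, and also takes the opening price as its reference. Bartoletti et al.~\cite{BCL} compute the optimal attack when there is no rule. The strategy in Theorem~\ref{thm:profit} has the layered form of their attack. We know of no earlier sequencing rule that is benchmarked on the closing price.

\subsubsection{MEV Mitigation by Batching}
The idea of trading at the pool's final marginal price comes from batch exchanges~\cite{RGGM,CF}. Zhang et al.~\cite{batchMEV} study a builder's optimal strategy against batch clearing. Another line of work asks when a batch mechanism with limit orders can be incentive compatible~\cite{CWS,trilemma,otter,tight}. In particular, Otter~\cite{otter} achieves this under censorship resistance by withholding surplus from the traders. These designs change how the exchange settles trades. We keep the pool as it is and constrain only the order. The proof of Theorem~\ref{thm:threelower} uses the information-rent argument from the regulation of a monopolist with unknown cost~\cite{BM}.

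\section{Preliminaries}

\subsection{Constant Function Market Makers}
A pool holds reserves $s=(x,y)$ of tokens $\calX$ and $\calY$ on a curve $y=F_y(x)$, whose inverse is $F_x$. We use the two axioms of~\cite{Li} in the following form.

\begin{axiom}
$F_y$ is a decreasing bijection of $(0,\infty)$ onto itself.
\end{axiom}

\begin{axiom}
$F_y$ is differentiable, and the marginal rate $r(x)=-F_y'(x)$ is strictly decreasing.
\end{axiom}

It follows that $r$ is a continuous bijection of $(0,\infty)$ onto itself. The axioms are symmetric in the two tokens. We define the \emph{position} of a state and the \emph{minimum liquidity} of the curve by
\[
u(x)=\int_1^x\sqrt{r(t)}\,dt,
\qquad
L=\inf_{x<x'}\frac{F_y(x)-F_y(x')}{\sqrt{r(x)}-\sqrt{r(x')}}\ \ge 0 .
\]
We identify a state with its position. The constant product curve $xy=k$ has $u=\sqrt k\ln x$ and $L=\sqrt k$.

\subsection{Execution of Transactions}
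A transaction is $\Sell(\calX,q)$, with \emph{direction} $\eps=+1$, or $\Sell(\calY,q)$, with direction $\eps=-1$, where $q>0$. With fee $f\in[0,1)$, its \emph{effective amount} $(1-f)q$ is added to the reserve of the token sold. The trader receives as much of the other token as returns the pool to the curve.

We view a transaction as a map on positions. An $\calX$-sale raises the position and a $\calY$-sale lowers it. A trader who starts at position $u$ receives less when $\eps u$ is larger. Opposite transactions do not commute, and the next lemma bounds the discrepancy.

\begin{lemma}\label{lem:commute}
Every transaction is an increasing $1$-Lipschitz map on positions. If $A$ sells $\calX$ and $B$ sells $\calY$, with effective amounts $q$ and $q'$, then for every $u$,
\[
0\le A(B(u))-B(A(u))\le\min\left\{\sqrt{qq'},\ 2qq'/L\right\},
\]
where the second bound is infinite if $L=0$.
\end{lemma}

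\begin{proof}
Let $Y(x)=F_x(F_y(x)+q')$, so that $Y(x)<x$ and $Y'(x)=r(x)/r(Y(x))$. As maps on positions, $A$ and $B$ have derivatives $\sqrt{r(x+q)/r(x)}$ and $\sqrt{r(x)/r(Y(x))}$. Both lie in $(0,1]$.

For $t\in[0,q]$ let $\xi(t)=Y(x+t)+q-t$. Then $\xi(0)$ is the $\calX$ reserve after executing $B$ and then $A$, and $\xi(q)$ is the reserve after the opposite order. Put $a=\sqrt{r(x+t)}$ and $c=\sqrt{r(Y(x+t))}\ge a$. We have $\xi'(t)=a^2/c^2-1\in[-1,0]$. This proves the lower bound, and shows that the two final states differ by at most $q$ in their $\calX$ reserves. They differ by at most $q'$ in their $\calY$ reserves, because $F_y(\xi(q))=F_y(x+q)+q'$ and $\xi(0)\le x+q$. By Cauchy--Schwarz, $\int_{\xi(q)}^{\xi(0)}\sqrt r\le\sqrt{qq'}$.

Finally, $\xi(t)\ge Y(x+t)$ gives $\sqrt{r(\xi(t))}\le c$. Hence
\[
-\frac{d}{dt}u(\xi(t))\le c\left(1-\frac{a^2}{c^2}\right)\le 2(c-a)\le\frac{2q'}{L},
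\]
and integrating over $[0,q]$ gives the remaining bound.
\end{proof}

\subsection{Sequencing Rules}

\begin{definition}[Sequencing rule, \cite{FP}]
A sequencing rule $R$ assigns a nonempty set of valid orders to every initial state $s_0$ and every finite list of transactions.
\end{definition}

A rule is deterministic, although it may leave the miner a choice among several orders. It sees directions and amounts, but neither the owners of the transactions nor the external prices. The greedy rule $\GSR$ of~\cite{FP} allows an $\calX$-sale only at or below the opening position and a $\calY$-sale only at or above it, unless all remaining transactions have the same direction.

\section{Miner's Strategy Space}

Tokens are valued at external prices $p=(p_x,p_y)$, which the miner knows and which stay fixed during the block. We do \emph{not} assume $r(x_0)=p_x/p_y$.

\begin{definition}[Strategies and extractable value]
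Given $s_0$ and a set $T$ of users' transactions, the miner forms a list from any subset of $T$ and any finite number of its own transactions, and executes it in a valid order. Its profit is the value it receives minus the value it pays. We write $\MEV_R(s_0,p,T)$ for the supremum of this profit, minus the supremum when $T=\emptyset$. We write $\MEV^{\all}_R$ for the same quantity when the miner must include all of $T$.
\end{definition}

We subtract ordinary arbitrage because it takes a single transaction, so no rule can prevent it. For one user, $\MEV_R=\max\{0,\MEV_R^{\all}\}$.

The value $p_xx+p_yy$ of the pool is smallest at the \emph{fair state}, where $r(x)=p_x/p_y$. Let $\Phi\ge0$ be the value of the pool minus this minimum. The \emph{loss} of a user is the value she pays minus the value she receives. Let $\ell_i(u)$ be the loss of user $i$, without fees, when her transaction starts at $u$. It is increasing in $\eps_iu$.

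When $f=0$, value is conserved among the pool, the users and the miner. Suppose the block closes at position $z$, and each user $i$ in the included set $S$ starts at $u_i$. Then
\begin{equation}\label{eq:profit}
\text{miner's profit}=\Phi(s_0)+\sum_{i\in S}\ell_i(u_i)-\Phi(z).
\end{equation}
In particular, ordinary arbitrage earns $\Phi(s_0)$, and the users lose at least what the miner earns beyond it.

\subsection{Stale Prices in a Constant Product Pool}\label{sec:cp}

For a constant product pool, we choose units of the tokens and of money so that the fair state is $(1,1)$ and $p=(1,1)$. The \emph{size} of a transaction is its effective amount in these units, that is, as a fraction of the fair reserves. We write $V=\sum_iq_i$ for the users' total size and $q_{\max}$ for the largest size. We write $\Gamma=\max\{r(x_0),1/r(x_0)\}$ for the factor by which the opening price is wrong.

Now $u=\ln x$ and $\Phi(u)=2\cosh u-2$. So $\Phi''\ge2$ and $\Phi(u)\ge u^2$, and $\Phi(u)=u^2+O(u^4)$ near $0$. Moreover $\ell_i(u)=h(q_i,\eps_iu)$, where
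\[
h(q,t)=q-\frac{q}{e^t(e^t+q)} .
\]
A user who trades alone from the fair state loses $\AP(q)=h(q,0)=q^2/(1+q)$. This is her own price impact, and it equals the arbitragable profit of~\cite{Li}.

\begin{lemma}\label{lem:h}
We have $0<\partial_th\le2qe^{-2t}$ and $-4qe^{-2t}\le\partial_t^2h<0$. Consequently
\begin{equation}\label{eq:tangent}
h(q,t)\le\AP(q)+w(q)\,t,\qquad\text{where } 2q-3q^2\le w(q)=\frac{q(2+q)}{(1+q)^2}\le\frac{2q}{1+q}.
\end{equation}
For $q,|t|\le1$ we also have $h(q,t)=q^2+2qt+O\big(q(q+|t|)^2\big)$.
\end{lemma}

\begin{proof}
Write $h=q(1-e^{-g})$ with $g=2t+\ln(1+qe^{-t})$. Then $g\ge2t$, $1<g'<2$ and $0<g''\le1/4$. The derivative bounds follow from $\partial_th=qg'e^{-g}$ and $\partial_t^2h=-q(g'^2-g'')e^{-g}$. The right side of~\eqref{eq:tangent} is the tangent at $t=0$. The expansion follows from $g=2t+q+O(q(q+|t|))$.
\end{proof}

We can now see how the greedy rule fails. Let $f=0$, let the pool open at position $\delta>0$, and let all users sell $\calX$. Under $\GSR$ the miner may execute each user at $\delta$, trade back to $\delta$ each time, and do its arbitrage last. By~\eqref{eq:profit},
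\[
\MEV_{\GSR}\ \ge\ \sum_ih(q_i,\delta)\ \ge\ (1-e^{-2\delta})V .
\]
This is linear in the sizes, whereas price impact is quadratic. The attack needs no censorship.

\section{The Closing-Price Sequencing Rule}

To put both directions on one scale, let $m=q\,r(x_0)^{\eps/2}$ for a transaction with direction $\eps$ and effective amount $q$. Its \emph{slack} is
\[
\sigma=2m^2/L\quad\text{if }L>0,\qquad\qquad\sigma=m\quad\text{if }L=0 .
\]
Lemma~\ref{lem:commute} and the AM--GM inequality give, for every $\calX$-sale $A$ and $\calY$-sale $B$,
\begin{equation}\label{eq:commute}
0\le A(B(u))-B(A(u))\le\frac{\sigma(A)+\sigma(B)}2 .
\end{equation}

\begin{definition}[Closing-price sequencing rule]
An order that closes at position $z$ is valid under $\CSR$ if every $\calX$-sale $A$ starts at a position at most $z+\sigma(A)$, and every $\calY$-sale $B$ starts at a position at least $z-\sigma(B)$.
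\end{definition}

With zero slack, this would say that every trader does at least as well as by trading alone at the start of the next block. The rule does not depend on the choice of units. In the units of Section~\ref{sec:cp}, a transaction of size $q$ has $\sigma\le2\Gamma q^2$.

Below, an operation is an arithmetic step or comparison on real numbers, a square root, or an evaluation of $F_x$, $F_y$, $r$ or $u$.

\begin{theorem}\label{thm:exist}
For every curve satisfying Axioms 1 and 2, every fee, every initial state and every list of $N$ transactions, there is an order that is valid under $\CSR$. It can be found in $O(N^3)$ operations, and validity can be checked in $O(N)$ operations.
\end{theorem}

\begin{remark}
Quadratic slack is necessary. Take $xy=1$, $f=0$, $s_0=(1,1)$, and the transactions $\Sell(\calX,q)$ and $\Sell(\calY,q)$. Let $c=\ln(1+q^2/(1+q))$. If the $\calX$-sale goes first, the block closes at $-c$. Otherwise it closes at $c$. In both cases the first transaction needs slack $c\approx q^2$. Our rule gives it $2q^2$.
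\end{remark}

A natural approach is to run the greedy procedure with a benchmark $b$, and to search for a $b$ at which the block closes. This fails because the closing position jumps as $b$ varies: one changed decision can change many later ones. We show that the point at which the closing position crosses $b$ is nevertheless stable. As transactions are executed, this point moves only in small steps, and we can choose the sign of each step.

\subsection{Self-Consistent Benchmarks}

Sort the $\calX$-sales $A_1,A_2,\dots$ and the $\calY$-sales $B_1,B_2,\dots$ by nonincreasing amount. We only consider orders that interleave these two queues. A \emph{node} $v=(i,j)$ is the stage at which $i-1$ of the $A$'s and $j-1$ of the $B$'s have been executed. It is \emph{interior} if neither queue is empty. For an interior node, let $v_X=(i+1,j)$, $v_Y=(i,j+1)$, and
\[
o(v)=\frac{\sigma(A_i)-\sigma(B_j)}2,\qquad d(v)=\frac{\sigma(A_i)+\sigma(B_j)}2 .
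\]
Because the queues are sorted, $d$ never increases along an order. Also $o(v_X)\le o(v)\le o(v_Y)$ whenever these are defined.

The \emph{greedy run} with benchmark $b\in\mathbb R$ proceeds as follows. At an interior node $v$ with position $u$, it executes $A_i$ if $u\le b+o(v)$, and $B_j$ otherwise. Once a queue is empty, it executes the other queue. Let $Z(v,u,b)$ be the closing position of the run started at node $v$ and position $u$.

\begin{lemma}\label{lem:compare}
If $\Delta\ge0$, $u'\le u+\Delta$ and $b'\ge b+\Delta$, then $Z(v,u',b')\le Z(v,u,b)+\Delta$.
\end{lemma}

\begin{proof}
We use induction on the number of remaining transactions. The claim is trivial if none remain. If the two runs take the same first step, their new positions satisfy the hypothesis by Lemma~\ref{lem:commute}, and the induction applies.

Otherwise $v$ is interior. Since $u\le b+o(v)$ implies $u'\le b'+o(v)$, the primed run must execute $A_i$ and the unprimed run $B_j$. Let $\bar v$ be the next node that both runs visit. It exists because they end at the same node. Let $P'$ and $P$ be the composite maps that they apply between $v$ and $\bar v$.

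Until $\bar v$, the primed run has executed more $A$'s than the unprimed run after any given number of steps. So its sequence arises from the unprimed sequence by repeatedly moving an $A$ in front of the $B$ just before it. By~\eqref{eq:commute} and monotonicity, such an exchange never raises the composite map. Hence $P'(u')\le P(u')\le P(u)+\Delta$, and the induction applies at $\bar v$.
\end{proof}

Taking $\Delta=0$ shows that $Z(v,u,b)$ is nonincreasing in $b$. It takes finitely many values. So there is a unique number $\beta(v,u)$ such that
\[
Z(v,u,b)>b\ \text{ for all }b<\beta(v,u),\qquad Z(v,u,b)<b\ \text{ for all }b>\beta(v,u).
\]
We call it the \emph{self-consistent benchmark}. At a node that is not interior, it is simply the closing position. If $u'\le u+\Delta$ with $\Delta\ge0$, then Lemma~\ref{lem:compare} gives $Z(v,u',b+\Delta)<b+\Delta$ for all $b>\beta(v,u)$. Therefore
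\begin{equation}\label{eq:lip}
\beta(v,u')\le\beta(v,u)+\Delta .
\end{equation}

\begin{lemma}\label{lem:step}
Let $v=(i,j)$ be interior. Put $\beta=\beta(v,u)$, $\beta_X=\beta(v_X,A_i(u))$ and $\beta_Y=\beta(v_Y,B_j(u))$.
\begin{enumerate}
\item[(a)] If $u<\beta+o(v)$, then $\beta_X=\beta$. If $u>\beta+o(v)$, then $\beta_Y=\beta$.
\item[(b)] If $u=\beta+o(v)$, then $\beta_X\le\beta\le\beta_Y\le\beta_X+d(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $u<\beta+o(v)$, the run begins with $A_i$ for all $b$ near $\beta$. So the decreasing function $Z(v_X,A_i(u),b)-b$ also changes sign at $\beta$. The other case is the same.

(b) For $b>\beta$ the run begins with $A_i$ and closes below $b$, so $\beta_X\le\beta$. For $b<\beta$ it begins with $B_j$ and closes above $b$, so $\beta_Y\ge\beta$.

Let $\bar v=(i+1,j+1)$. If $v_X$ is interior, then
\[
A_i(u)>u=\beta+o(v)\ge\beta_X+o(v_X),
\]
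so part (a) at $v_X$ gives $\beta_X=\beta\big(\bar v,B_j(A_i(u))\big)$. If $v_X$ is not interior, the same identity holds because the next step is forced. Symmetrically, $\beta_Y=\beta\big(\bar v,A_i(B_j(u))\big)$. By~\eqref{eq:commute}, these two positions differ by at most $d(v)$. Now~\eqref{eq:lip} gives $\beta_Y\le\beta_X+d(v)$.
\end{proof}

\subsection{Polynomial Time Algorithm}

Algorithm~\ref{alg} maintains an interval $J$ in which the block will close. It uses the choice in Lemma~\ref{lem:step}(b) to keep the benchmark inside $J$, so that the small steps do not accumulate.

\begin{algorithm}[ht]
\caption{Finding an order that is valid under $\CSR$}\label{alg}
\KwIn{An initial state $s_0$ and a list of transactions.}
\KwOut{A valid order.}
Sort the two queues. Set $v\gets(1,1)$, $u\gets u(x_0)$ and $J\gets\mathbb R$.\\
\While{$v=(i,j)$ is interior}{
 Compute $\beta$ and $\beta_X$, and set $J\gets J\cap[\beta-d(v),\,\beta+d(v)]$.\\
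 \eIf{$u<\beta+o(v)$, or both $u=\beta+o(v)$ and $\beta_X\in J$}
 {Execute $A_i$, and update $v$ and $u$.}
 {Execute $B_j$, and update $v$ and $u$.}
}
Execute the remaining queue.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We claim that the current benchmark $\beta$ always lies in $J$, and that $J$ has length at least $d(v)$ at every interior node $v$. Both hold initially.

Intersecting $J$ with $[\beta-d(v),\beta+d(v)]$ keeps $\beta$ in $J$. Either $J$ is unchanged, or the new $J$ contains $[\beta-d(v),\beta]$ or $[\beta,\beta+d(v)]$. So its length remains at least $d(v)$, and hence at least the next value of $d$.

If $u\ne\beta+o(v)$, the step leaves $\beta$ unchanged by Lemma~\ref{lem:step}(a). In a tie, the algorithm executes $A_i$ only if $\beta_X\in J$. If $\beta_X\notin J$, then Lemma~\ref{lem:step}(b) gives $\beta_X<\min J$ and
\[
\beta\le\beta_Y\le\beta_X+d(v)<\min J+d(v)\le\max J .
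\]
So $\beta_Y\in J$, and the claim follows.

When the loop ends, the benchmark equals the closing position $z$. Since $J$ only shrinks, $|z-\beta|\le d(v)$ holds for the benchmark $\beta$ at every interior node $v$ that was visited. If $A_i$ was executed there, it started at
\[
u\le\beta+o(v)\le z+d(v)+o(v)=z+\sigma(A_i).
\]
If $B_j$ was executed there, it started at $u\ge\beta+o(v)\ge z-\sigma(B_j)$. The transactions after the loop move monotonically to $z$, so they need no slack. Thus the order is valid.

It remains to compute $\beta(v,u)$, which we do by parametric search~\cite{megiddo}. At an interior node let $t=u-o(v)$. As a function of $b$, $Z$ is a right-continuous step function. Its left limit $Z^-$ at $t$ is the closing position of the run with benchmark $t$ in which $\le$ is replaced by $<$. We have $\beta>t$ exactly when $Z(v,u,t)>t$, and $\beta<t$ exactly when $Z^-<t$. So two runs either show that $\beta=t$, or identify by Lemma~\ref{lem:step}(a) a next node with the same benchmark. Repeating this finds $\beta$ in $O(N^2)$ operations, and the algorithm needs $O(N)$ such values. Verification takes one simulation of the block.
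\end{proof}

\section{Strategies under the Closing-Price Sequencing Rule}

We first compute the miner's optimal profit under $\CSR$. We then compare it with other rules, and finally turn to the users.

\subsection{Optimal Profits}

Let $\ell_i^\sigma(z)=\sup\{\ell_i(u):\eps_i(u-z)\le\sigma_i\}$ be the largest loss that $\CSR$ allows for user $i$ in a block that closes at $z$. Define
\[
M^\sigma(p,T)=\sup_z\Big\{\sum_{i\in T}\max\{\ell_i^\sigma(z),0\}-\Phi(z)\Big\}.
\]
Let $M^0(p,T)$ be the same expression with $\ell_i$ in place of $\ell_i^\sigma$. It does not depend on $s_0$.

\begin{theorem}\label{thm:profit}
The following hold for every curve satisfying Axioms 1 and 2, and all $s_0$, $p$ and $T$.
\begin{enumerate}
\item[(a)] If $f=0$, then $\MEV_{\CSR}=M^\sigma(p,T)$ and $\MEV_{\CSR}^{\all}=\sup_z\{\sum_{i\in T}\ell_i^\sigma(z)-\Phi(z)\}$.
\item[(b)] For any $f$, we have $\MEV_{\CSR}\le M^\sigma(p',T')$. Here $T'$ has the effective amounts and slacks of $T$, and the adjusted prices $p'$ do not depend on $T$ and satisfy $p\le p'\le p/(1-f)$.
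\end{enumerate}
\end{theorem}

\begin{proof}
(a) The upper bounds follow from~\eqref{eq:profit}. For the lower bounds, fix $z$, a set $S$ of users, and positions $u_i$ with $0\le\eps_i(u_i-z)\le\sigma_i$. The miner first trades from $s_0$ to $z$. For each $i\in S$, it trades from $z$ to $u_i$, executes user $i$, and trades back to $z$. Each of its own transactions starts or ends at $z$, so the order is valid. By~\eqref{eq:profit}, these strategies approach both suprema.

(b) Let $p\le p'\le p/(1-f)$. The profit of a transaction at prices $p$ with fees is at most the fee-free profit of its effective amount at prices $p'$. By part (a), the miner earns at most $\Phi'(s_0)+M^\sigma(p',T')$, where $\Phi'$ is the potential for $p'$.

We choose $p'$ so that ordinary arbitrage earns $\Phi'(s_0)$. If $r(x_0)>p_x/((1-f)p_y)$, take $p'=(p_x/(1-f),p_y)$. Selling $\calX$ up to the fair state of $p'$ then earns exactly $\Phi'(s_0)$. The case $r(x_0)<(1-f)p_x/p_y$ is symmetric. In the remaining case we can take $p'_x/p'_y=r(x_0)$, and then $\Phi'(s_0)=0$.
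\end{proof}

\subsection{Lower Bounds for Other Rules}

In this subsection $f=0$ and $s_0$ is fixed. The next definition asks that a very small trade, alone in the mempool, should not lose a fixed fraction of its value to the miner.

\begin{definition}[Robust rule]
A rule $R$ is \emph{robust on} a compact interval $I$ of $\calX$ reserves if, for a single transaction $\TX$ of amount $q$ in either direction,
\[
\sup_{x\in I}\ \MEV_R\big(s_0,(r(x),1),\{\TX\}\big)=o(q)\qquad\text{as }q\to0 .
\]
It is \emph{robust} if it is robust on every compact interval in $(0,\infty)$.
\end{definition}

Section~\ref{sec:cp} shows that $\GSR$ is not robust. The rule $\CSR$ is robust. Indeed, a user loses at most the $O(q)$ that she pays, so only closing positions with $\Phi(z)=O(q)$ matter in $M^\sigma$. These tend to the fair state uniformly over $I$, and $\sigma\to0$. So the user's exchange rate tends to the fair rate, and her loss is $o(q)$.

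Robustness concerns only tiny trades, yet it forces a lower bound for trades of every size.

\begin{theorem}\label{thm:lower}
Let $f=0$, and let $R$ be a robust rule for a curve satisfying Axioms 1 and 2. For every $p$ and every set $T$ of transactions in one direction, $\MEV_R(s_0,p,T)\ge M^0(p,T)$.
\end{theorem}

We first show that a robust rule must give small transactions the closing price.

\begin{lemma}\label{lem:dust}
Let $R$ be robust on $I$, and let $\delta>0$. There is $q_0>0$ with the following property. In any valid order whose $\calX$ reserves stay in $I$ and close at $\hat x$, every $\calX$-sale of amount at most $q_0$ ends at a reserve at most $\hat x+\delta$, and every $\calY$-sale of amount at most $q_0$ ends at a reserve at least $\hat x-\delta$.
\end{lemma}

\begin{proof}
Take $q_0$ so small that these transactions move the reserve by at most $\delta/2$. Suppose that an $\calX$-sale of amount $q\le q_0$ ends above $\hat x+\delta$. Then it starts above $\hat x+\delta/2$.

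The same order is valid when the prices are $(r(\hat x),1)$, this transaction belongs to a user, and all the others belong to the miner. The closing state is then fair. By~\eqref{eq:profit}, $\MEV_R$ is at least the user's loss, which is at least $q\,(r(\hat x)-r(\hat x+\delta/2))$. By compactness this is at least $cq$, where $c>0$ depends only on the curve, $I$ and $\delta$. For small $q_0$ this contradicts robustness. A $\calY$-sale is handled in the same way, with loss at least $q\,(1-r(\hat x)/r(\hat x-\delta/2))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By symmetry, let the users sell amounts $q_1,\dots,q_n$ of $\calX$. Fix a target reserve $\bar x$ and $0<\eta<\bar x/3$. We construct a valid block that closes within $2\eta$ of $\bar x$, and in which every user starts at a reserve at least $\bar x-3\eta$.

Choose $K$ with $(K-1)q_i\ge\bar x$ for all $i$, and let $D=K\sum_iq_i$. Choose $W$ so large that
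\begin{equation}\label{eq:W}
r(\bar x+\eta)<\frac{r(\bar x)\,W}{x_0+D+W},\qquad r(\bar x-\eta)>r(\bar x)+\frac{y_0}{W}.
\end{equation}
The list consists of $K$ copies of each user's transaction, $N$ copies of $\Sell(\calX,W/N)$, and $N$ copies of $\Sell(\calY,r(\bar x)W/N)$. We call the last two kinds \emph{dust}. In every order we have $x\le x_0+D+W$ and $y\le y_0+r(\bar x)W$. So the reserves stay in a compact interval $I$ that does not depend on $N$. Take $\delta<\min\{\eta,\min I\}$, and take $N$ so large that Lemma~\ref{lem:dust} applies to the dust. Fix a valid order, and let $\hat x$ be its closing reserve.

The $\calY$-dust runs at reserves at least $\hat x-\delta$, so it withdraws at least $r(\bar x)W/r(\hat x-\delta)$ units of $\calX$. This cannot exceed $x_0+D+W$, so~\eqref{eq:W} gives $\hat x-\delta<\bar x+\eta$. The $\calX$-dust runs at reserves at most $\hat x+\delta$, so it withdraws at least $W\,r(\hat x+\delta)$ units of $\calY$. This cannot exceed $y_0+r(\bar x)W$, so~\eqref{eq:W} gives $\hat x+\delta>\bar x-\eta$. Hence $|\hat x-\bar x|<2\eta$.

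Consider the last of the $K$ copies for user $i$. If no $\calY$-sale precedes it, it starts at a reserve at least $(K-1)q_i\ge\bar x$. Otherwise it starts no lower than where the latest preceding $\calY$-sale ended. All $\calY$-sales are dust, so this is at least $\hat x-\delta\ge\bar x-3\eta$.

The rule does not see owners. The miner can therefore put the user's transaction in the place of this last copy, and supply everything else itself. Applying~\eqref{eq:profit} and letting $\eta\to0$ gives $\MEV_R\ge\sum_i\ell_i(z)-\Phi(z)$ for $z=u(\bar x)$. Finally, the supremum in $M^0$ can be restricted to positions at or above the fair state, and there every $\ell_i(z)$ is positive. Taking the supremum over $\bar x$ proves the theorem.
\end{proof}

For a constant product pool the bounds become explicit. Let $T^*$ be the set of users in the direction with the larger total size, and let $V^*$ be that total.

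\begin{corollary}\label{cor:opt}
In a fee-free constant product pool with $V\le1$, every robust rule $R$ satisfies
\[
\MEV_R\ge(1-O(V))\Big((V^*)^2+\sum_{i\in T^*}q_i^2\Big),
\quad\text{while}\quad
\MEV_{\CSR}\le(V^*)^2+(1+4\Gamma q_{\max})\sum_{i\in T}q_i^2 .
\]
Hence, as $\Gamma V\to0$, the ratio $\MEV_{\CSR}/\MEV_R$ is at most $1+o(1)$ if all users have the same direction. In general it is at most $(1+o(1))(1+q_{\max}/V^*)\le2+o(1)$.
\end{corollary}

\begin{proof}
For the lower bound, the miner drops the users outside $T^*$. Apply Theorem~\ref{thm:lower}, evaluate $M^0$ at distance $V^*$ from the fair position in the direction of $T^*$, and use the expansion in Lemma~\ref{lem:h}.

For the upper bound, take $z\ge0$; the other sign is symmetric. By~\eqref{eq:tangent}, an $\calX$-seller contributes at most $q_i^2+2q_i(z+\sigma_i)$ to $M^\sigma$, and a $\calY$-seller at most $q_i^2+2q_i\sigma_i$. Now use $2V^*z-z^2\le(V^*)^2$ and $\sigma_i\le2\Gamma q_i^2$. The last claim follows from $\sum_{i\notin T^*}q_i^2\le q_{\max}V^*$.
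\end{proof}

When the opening price is exactly right, $\GSR$ concedes only $\sum_i\AP(q_i)$~\cite{Li}. The additional term $(V^*)^2$ is thus the cost of robustness. In the worst case over prices, it is also unavoidable for rules that are not robust, and for randomized rules. The proof exchanges the roles of users and miner, as in the impossibility theorem of~\cite{FP}.

\begin{proposition}
Consider the fee-free pool $xy=1$ with $s_0=(1,1)$. Take any rule, even one that draws the order at random after the list is fixed. For all $n$ and $0<a\le1$, there are prices within a factor $(1+a)^2$ of the opening rate, and $n$ transactions of amount $a/n$ in one direction, for which the expected MEV is at least $a^2-O(a^4)$.
\end{proposition}

\begin{proof}
Take the list with $n$ sales of amount $a/n$ in each direction. In any order both reserves stay at most $1+a$, so all rates are $1+O(a)$ and the block closes at $\hat x=1+O(a^2)$. The two sides together receive $2a-(\hat x+1/\hat x-2)=2a-O(a^4)$ tokens. So one side, say the $\calY$-sellers, receives at least $a-O(a^4)$ in expectation.

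Let the miner own this side and the users the other, and let $p=(1+a,\,1/(1+a))$. Ordinary arbitrage also sells $a$ units of $\calY$, but receives only $a/(1+a)$ units of $\calX$. The difference is worth at least $a^2-O(a^4)$.
\end{proof}

\subsection{Users' Losses: The Factor Three}

We stay with the constant product pool. If the miner can censor, no robust rule keeps the users' losses within a constant factor of their price impact. With $f=0$ and $n$ users of equal small size, we have $V^*\ge V/2$ whatever their directions. By Corollary~\ref{cor:opt}, the miner then extracts at least $(1-o(1))\frac n4\sum_i\AP(q_i)$.

Without censorship, the picture changes. Moving the closing price hurts one direction and helps the other, so the miner responds only to the users' net flow.

\begin{theorem}\label{thm:three}
Consider a fee-free constant product pool under $\CSR$, with a miner who must include every transaction and plays optimally. Fix sizes with $V\le1/10$, and fix the direction of user $i$. Let the other directions be independent fair coins. Then
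\[
\E[\text{loss of user }i]\ \le\ (3+5V)\,\AP(q_i)+5\Gamma q_i\,q_{\max}^2 .
\]
\end{theorem}

The last term is of third order. For fixed trades and a fixed error $\Gamma$, the bound is $(3+o(1))\AP(q_i)$ as the pool becomes deep.

\begin{proof}
By Theorem~\ref{thm:profit}(a) and its proof, an optimal strategy exists, and it closes at the unique maximizer $z^*$ of
\[
H(z)=\sum_jh(q_j,\eps_jz+\sigma_j)-\Phi(z).
\]
Let $z_0$ maximize $H_0(z)=\sum_{j\ne i}h(q_j,\eps_jz)-\Phi(z)$. By Lemma~\ref{lem:h}, both functions have second derivative at most $-2$. Reversing all the other users' directions negates $z_0$, so $\E[z_0]=0$. Also $|H_0'(0)|\le2V$, so $|z_0|\le V$.

Using $H_0'(z_0)=0$ and the derivative bounds of Lemma~\ref{lem:h} for $t\ge-V$, we get
\[
|z^*-z_0|\le\frac{|H'(z_0)-H_0'(z_0)|}2\le e^{2V}\Big(q_i+2\sum_{j\ne i}q_j\sigma_j\Big)\le e^{2V}\big(q_i+4\Gamma Vq_{\max}^2\big).
\]
By~\eqref{eq:tangent}, user $i$ loses at most $\AP(q_i)+w(q_i)(\eps_iz^*+\sigma_i)$. We have $w(q_i)q_i\le2\AP(q_i)$ and $w(q_i)\le2q_i$. So her expected loss is at most
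\[
(1+2e^{2V})\,\AP(q_i)+4\Gamma\,(1+2Ve^{2V})\,q_i\,q_{\max}^2 .
\]
For $V\le1/10$ we have $2e^{2V}\le2+5V$ and $2Ve^{2V}\le1/4$, which gives the claim.
\end{proof}

The constant $3$ cannot be improved. The next theorem does not assume robustness, and it holds with or without censorship.

\begin{theorem}\label{thm:threelower}
Consider a fee-free constant product pool, any initial state and any deterministic sequencing rule. For every $c<3$ and $\eta>0$, there are prices with $\Gamma\le1+\eta$ and a single user's transaction of size $q\le\eta$ with the following property. Every strategy that is sufficiently close to optimal either drops the transaction or makes it lose more than $c\cdot\AP(q)$.
\end{theorem}

\begin{proof}
We may assume $c\ge2$. Choose units so that $s_0=(1,1)$, and consider the prices $p^\theta=(e^{-\theta},e^{\theta})$. Their fair position is $\theta$, and their potential is $\Phi_\theta(u)=2\cosh(u-\theta)-2$. If $\Sell(\calX,q)$ starts at $u$, it loses $h(qe^{-\theta},u-\theta)$.

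Suppose the theorem fails. Then for all small $|\theta|$ and all small transactions, there are strategies that include the transaction, come arbitrarily close to $\MEV_R^{\all}$, and make it lose at most $c$ times its price impact. By~\eqref{eq:profit}, $\MEV_R^{\all}$ is then at most $c$ times the price impact. So $R$ is robust on an interval $I$ that has $1$ in its interior.

Fix $\kappa$ with $\sqrt{c-2}<\kappa<1$, and let $K=\lceil2/(1-\kappa)^2\rceil$. We let $q\to0$ and consider $\theta\in[0,Kq]$. Constants in $O(\cdot)$ may depend on $K$. Let $\mu(\theta)$ be $\MEV_R^{\all}$ for the single transaction $\Sell(\calX,q)$ at prices $p^\theta$. We have seen that $\mu(\theta)\le cq^2+O(q^3)$.

\medskip
\noindent\textbf{Step 1: $\mu(\theta)\ge2q^2-O(q^3)$.}
Take $K+3$ copies of $\Sell(\calX,q)$, together with $\calY$-sales of total amount $(K+2)q-\theta$. Split the latter so finely that Lemma~\ref{lem:dust} applies to them with $\delta=q^2$. In a valid order, all positions are $O(q)$ and all rates are $1+O(q)$. So the reserves stay in $I$, and the block closes at $z=\theta+q+O(q^2)$.

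If no $\calY$-sale precedes the last copy, it starts at $\ln(1+(K+2)q)\ge z$. Otherwise it starts no lower than $z-O(q^2)$, by Lemma~\ref{lem:dust}. Let this copy be the user's. By Lemma~\ref{lem:h} she loses at least $3q^2-O(q^3)$, while $\Phi_\theta(z)=q^2+O(q^3)$. Now apply~\eqref{eq:profit}.

\medskip
\noindent\textbf{Step 2: $\mu$ grows as $\theta$ decreases.}
At prices $p^\theta$, take a strategy within $q^3$ of $\mu(\theta)$ that includes the user and gives her a loss $\ell\le cq^2+O(q^3)$. Let it close at $\theta+\zeta$. By~\eqref{eq:profit} and Step 1,
\[
0\le\zeta^2\le\Phi_\theta(\theta+\zeta)\le\ell-\mu(\theta)+q^3\le(c-2)q^2+O(q^3).
\]
For small $q$ this gives $|\zeta|\le\kappa q$ and $0\le\ell=O(q^2)$. In particular, the user receives $q+O(q^2)$ units of $\calY$.

Let $\Delta=(1-\kappa)q$. The same block is valid at prices $p^{\theta-\Delta}$. At these prices the user's loss is larger by $2q\Delta+O(q^3)$. The closing potential is larger by $(\zeta+\Delta)^2-\zeta^2+O(q^4)$. Therefore
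\[
\mu(\theta-\Delta)\ge\mu(\theta)+2q\Delta-2\kappa q\Delta-\Delta^2-O(q^3)=\mu(\theta)+(1-\kappa)^2q^2-O(q^3).
\]

Apply Step 1 at $\theta=K\Delta$, and then Step 2 $K$ times. This gives $\mu(0)\ge4q^2-O(q^3)$, which contradicts $\mu(0)\le cq^2+O(q^3)$.
\end{proof}

With fees we do not have a sharp constant, but we can still bound the users' total loss. The miner need not play optimally for this bound.

\begin{proposition}
Consider a constant product pool under $\CSR$, with $f\le1/2$ and no censorship. Normalize as in Section~\ref{sec:cp}, using the adjusted prices $p'$ of Theorem~\ref{thm:profit}(b). Assume $\Gamma V\le1$, and let $Q=\sum_i\eps_iq_i$. Suppose the miner earns at least what it would by doing its ordinary arbitrage and then undoing each user's trade in turn. Then the users' total loss at prices $p$, fees included, is $O(\sum_iq_i^2+Q^2+fV)$.
\end{proposition}

\begin{proof}
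In these units $p'=(1,1)$, and both true prices lie in $[1-f,1]$. The reference strategy is valid. Undoing trade $i$ costs at most $q_i/(1-f)-(1-f)q_i\le3fq_i$, so this strategy earns at least $\Phi'(s_0)-3fV$.

Let $z$ be the actual closing position, and let $\Lambda$ be the users' total fee-free loss at prices $p'$. As in Theorem~\ref{thm:profit}(b), the miner earns at most $\Phi'(s_0)+\Lambda-z^2$. Hence $z^2\le\Lambda+3fV$. By~\eqref{eq:tangent}, $\Lambda\le C+Gz$, where
\[
C=\sum_i\big(\AP(q_i)+w(q_i)\sigma_i\big)\le5\sum_iq_i^2,\qquad G=\sum_i\eps_iw(q_i),\qquad|G-2Q|\le3\sum_iq_i^2 .
\]
Since $Gz\le(G^2+z^2)/2$, we obtain $\Lambda\le2C+G^2+3fV$. At prices $p$, the users pay at most $V/(1-f)$ and receive at least $(1-f)(V-\Lambda)$. So they lose at most $2C+G^2+6fV$. The claim follows because $\sum_iq_i^2\le1$.
\end{proof}

If the signed sizes are independent with mean zero, then $\E[Q^2]=\E\sum_iq_i^2$. The expected total loss is then within a constant factor of the users' own price impact plus their fees.

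\section{Discussion and Open Problems}

\noindent\textbf{Limit Orders and More Tokens.}
Theorem~\ref{thm:exist} relies on each transaction being a monotone, nonexpansive map of a line. An order that fails beyond a limit price is not monotone, and a pool with three tokens has no single position. We do not know whether a closing-price rule can always be obeyed in these settings.

\medskip
\noindent\textbf{Fees and Limited Block Space.}
Theorems~\ref{thm:lower} and~\ref{thm:threelower} let the miner insert many transactions at no cost. Fees or a limit on the block size restrict these strategies, and may allow better rules. It is also open whether optimal play under $\CSR$ with fees is NP-hard, as it is under $\GSR$~\cite{Li}.

\medskip
\noindent\textbf{Randomized Rules.}
A lone user's loss under $\CSR$ has three asymptotically equal parts. One is the ordinary back-running profit, one is the miner's gain from shifting the closing price, and one stays in the pool for the next arbitrageur. A randomized rule might remove the first part. Is the optimal factor then $2$?

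\medskip
\noindent\textbf{Consecutive Blocks.}
The rule works because the value left in the pool goes to someone else. A miner who is sure to build the next block can recover that value, so our bounds on MEV and on users' losses do not apply to it. Protecting users against such a miner seems to require rules that can defer transactions across blocks.

\end{document}
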